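# Bayesian causal inference without nuisance consistency: Common information and a sharp root-n threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased posteriors for the average treatment effect (ATE) are usually justified by assuming that the propensity score and the outcome regression are learned quickly enough. We show that neither function has to be learned at all. It suffices to learn what the treatment and outcome mechanisms have in common. If the two mechanisms have an arbitrary joint law with Wyner common information $\mathcal C$, the ATE can be estimated with error $O(n^{-1/2}+\mathcal C/n)$. Credible intervals of length $O(n^{-1/2})$ have asymptotically exact coverage once $\mathcal C=o(\sqrt n)$. The rate is sharp, and the statement is false with mutual information in place of $\mathcal C$. These facts follow from a finite-sample bound for a sequential debiased posterior, which allows both nuisance priors to be wrong and has a matching minimax lower bound. When the nuisance forecasts are also consistent, at any rate, the posterior satisfies an efficient Bernstein–von Mises theorem. For nonrandom mechanisms, the bound recovers the product-rate condition and gives valid inference when either nuisance model is arbitrarily misspecified and the other is correct and simple enough.

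## 1 Introduction

Estimating an average treatment effect (ATE) from observational data involves two unknown mechanisms. One assigns treatment and the other generates outcomes. Doubly robust methods estimate both, and the bias that remains is bounded by the product of the two estimation errors. Inference is valid when this product is $o(n^{-1/2})$ (Chernozhukov et al., 2018). If only the two errors are known, the requirement cannot be weakened (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025).

Bayesian methods reach similar guarantees by adjusting the prior or correcting the posterior (Ray and van der Vaart, 2020; Breunig et al., 2025; Yiu et al., 2025). Our starting point is the doubly robust debiased Bayesian (DRDB) procedure of Sert, Chakrabortty and Bhattacharya (2025). It places a working likelihood on a few debiased summary statistics and treats the first-order nuisance bias as a parameter. The second-order bias, called the drift, is left unmodeled. DRDB satisfies a Bernstein–von Mises (BvM) theorem under the product-rate condition. With one nuisance model misspecified, it is only shown to contract at the rate of the other.

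The drift is an inner product between two errors, and the product bound treats them as perfectly aligned. Yet much of the fine structure of a treatment mechanism may be unrelated to the outcome mechanism. A hierarchical prior can express this, whereas a contraction rate cannot. We therefore ask how much structure the two mechanisms can share before root-$n$ inference becomes impossible.

The answer is about $\sqrt n$ nats, measured by the *common information* $\mathcal C$ of Wyner (1975). The worst-case optimal error over joint laws with common information at most $L$ is of order

$$n^{-1/2}+L/n,\qquad 1\le L\le n .$$

The unshared parts of the two mechanisms may be arbitrarily complex and need not be estimable. When $\mathcal C=o(\sqrt n)$, our credible intervals have asymptotically exact coverage under the joint law of the mechanisms and the data.

The main theorems do not assume that this law is known. The analyst supplies a library of candidate priors or learners for each mechanism. Each library incurs a selection cost and an approximation cost, measured against a Bayesian forecaster who knows only the shared structure. Theorem 1 bounds the error in terms of these four costs, and Theorem 2 gives coverage and efficiency. Theorem 3 shows that the bound is optimal for all values of the costs.

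The construction keeps the targeted modeling of DRDB but changes its debiasing step. We replace cross-fitting by one-step-ahead forecasting (Dawid, 1984). Each nuisance forecast is then chosen to cancel the drift that uncertainty about the other could create. The tool for this is defensive forecasting (Vovk, Takemura and Shafer, 2005). Variance-stabilizing weights, in the spirit of Luedtke and van der Laan (2016) and Hadad et al. (2021), give a normal limit even when the forecasts do not converge.

Section 2 gives the setup and Section 3 the procedure. Section 4 states the main results and compares them with earlier work. Section 5 treats a high-dimensional example, and Section 6 concludes. All proofs are in the Supplement.

## 2 Setup and preliminary assumptions

### 2.1 Data and notation

We observe $\mathcal D=(Z_1,\dots,Z_n)$, where $Z_i=(X_i,T_i,Y_i)$, $T_i\in\{0,1\}$ and $Y_i=Y_i(T_i)$. The covariates have a fixed unknown law $P_X$. The *treatment mechanism* is the propensity score $e(x)$. The *outcome mechanism* $\mu(\cdot\mid x)$ is the conditional law of $(Y(0),Y(1))$, with mean $m(x)=(m_0(x),m_1(x))$.

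We allow $\theta=(e,\mu)$ to be random, with an arbitrary law. A point mass gives the usual frequentist setting. Given $\theta$, the units are independent and identically distributed. The target is

$$\Delta=\int\{m_1(x)-m_0(x)\}\,dP_X(x).$$

Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to the joint law of all random objects. All laws and spaces may depend on $n$. Spaces are standard Borel, and all maps are jointly measurable.

**Assumption 1.** For a known constant $\ell\in(0,1/5]$, the following hold given $\theta$:

1. $T$ is independent of $(Y(0),Y(1))$ given $X$;
2. $\ell\le e\le1-\ell$;
3. $Y(t)\in[0,1]$ and $\operatorname{Var}\{Y(t)\mid X\}\ge\ell$ for $t=0,1$.

Assumption 1 is in force throughout. The variance bound is needed only for the limit laws. We write $C$ for constants that depend only on $\ell$, $|\cdot|$ for the Euclidean norm, $\mathrm{KL}$ for Kullback–Leibler divergence, and $I$ for mutual information.

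### 2.2 Separators and common information

A *separator* is an unobserved random element $H$, independent of the units given $\theta$, such that $e$ and $\mu$ are independent given $H$. It might record a set of confounders, a low-dimensional representation, or the coarse scales of both mechanisms. The choice $H=\theta$ is always available, so the existence of a separator is no restriction. Wyner's common information is

$$\mathcal C=\inf\{I(H;\theta):H\text{ is a separator}\}.$$

Given a separator, put $\mathcal F_i=\sigma(H,Z_1,\dots,Z_i)$ and define the *oracle forecasts*

$$\bar e_i=\mathbb E\{e(X_i)\mid\mathcal F_{i-1},X_i\},\qquad \bar m_i=\mathbb E\{m(X_i)\mid\mathcal F_{i-1},X_i\}.$$

They are the posterior means of a Bayesian who knows $H$ and the correct conditional priors. They can stay far from $e(X_i)$ and $m(X_i)$ for every $i\le n$.

## 3 Methodology

For $q\in[\ell,1-\ell]$ and $u=(u_0,u_1)\in[0,1]^2$, the doubly robust score of unit $i$ is

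$$\phi_i(q,u)=u_1-u_0+\Big(\frac{T_i}{q}-\frac{1-T_i}{1-q}\Big)(Y_i-u_{T_i}).$$

It satisfies $|\phi_i|\le 1.2/\ell$. Direct calculation gives

$$\phi_i(q,u)-\phi_i(q',u)=(q'-q)\,c_{T_i}(q,q')\,(Y_i-u_{T_i}),\tag{1}$$

$$\phi_i(q,u)-\phi_i(q,u')=(T_i-q)\,\lambda(q,u'-u),\tag{2}$$

where

$$c_1(q,q')=\frac1{qq'},\qquad c_0(q,q')=\frac1{(1-q)(1-q')},\qquad\lambda(q,z)=\frac{z_1}q+\frac{z_0}{1-q}.$$

**Libraries.** A *treatment library* is a family of forecasts $e_i^a\in[\ell,1-\ell]$, indexed by $a\in\mathcal A$, together with a prior $\pi_e$ on $\mathcal A$. An *outcome library* is a family $m_i^b\in[0,1]^2$, indexed by $b\in\mathcal B$, with a prior $\pi_m$. We regard $\mathcal A$ and $\mathcal B$ as disjoint. Each forecast is a function of $Z_1,\dots,Z_{i-1}$ and $X_i$.

In the main example, $a$ is the hyperparameter of a hierarchical prior and $e_i^a$ is the posterior mean of $e(X_i)$ given $a$. Fixed functions and black-box learners are also allowed.

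**Debiasing step.** After seeing $X_i$, the procedure issues forecasts $\hat e_i$ and $\hat m_i$. It then records $\hat\phi_i=\phi_i(\hat e_i,\hat m_i)$ with a weight $w_i$, defined in (4) below from $Z_1,\dots,Z_{i-1}$. Each library member receives three gains:

$$g_i^{a,0}=(T_i-\hat e_i)(e_i^a-\hat e_i),\qquad g_i^{a,\pm}=\pm w_i\{\hat\phi_i-\phi_i(e_i^a,\hat m_i)\},$$

$$g_i^{b,0}=(Y_i-\hat m_{i,T_i})(m^b_{i,T_i}-\hat m_{i,T_i}),\qquad g_i^{b,\pm}=\pm w_i\{\hat\phi_i-\phi_i(\hat e_i,m_i^b)\}.$$

The gain labeled $0$ rewards a member for improving on our forecast. The gains labeled $\pm$ record how the estimate would move if that member replaced our forecast.

Let $\eta=\ell^2/8$. For $\iota\in\mathcal A\cup\mathcal B$ and $s\in\{0,+,-\}$, put $L_i^{\iota,s}=\prod_{j\le i}(1+\eta g_j^{\iota,s})$. We choose the forecasts so that the prior average of these products cannot grow in expectation. Define

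$$F_i(q,u)=\int L_{i-1}^{a,0}(e_i^a-q)\,d\pi_e+w_i\int(L_{i-1}^{b,+}-L_{i-1}^{b,-})\,\lambda(q,m_i^b-u)\,d\pi_m,$$

$$G_{i,t}(q,z)=\int L_{i-1}^{b,0}(m^b_{i,t}-z)\,d\pi_m+w_i\int(L_{i-1}^{a,+}-L_{i-1}^{a,-})(e_i^a-q)\,c_t(q,e_i^a)\,d\pi_e .$$

The map $z\mapsto G_{i,t}(q,z)$ is affine and strictly decreasing. Let $u_{i,t}(q)$ be its root, clipped to $[0,1]$. This is continuous in $q$. Set

$$\hat e_i=\min\{q\in[\ell,1-\ell]:F_i(q,u_i(q))\le0\},\qquad \hat m_i=u_i(\hat e_i),\tag{3}$$

with $\hat e_i=1-\ell$ if the set is empty.

**Variance stabilization.** Let $\gamma=\ell^2/(3\sqrt n)$, $v_1=1$ and $\hat\phi_0=0$. Put

$$w_i=\sqrt{v_i},\qquad d_i=\tfrac12(\hat\phi_i-\hat\phi_{i-1})^2,\qquad v_{i+1}=\min\{3/\ell,\ v_i+\gamma(1-v_id_i)\}.\tag{4}$$

Since $d_i\le3/\ell^2$, induction gives $\ell^2/3\le v_i\le3/\ell$. Hence $|\eta g_i^{\iota,s}|\le1/2$, and all the products $L_i^{\iota,s}$ are positive.

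**Targeted posterior.** We use the working model $\sum_iw_i(\hat\phi_i-\Delta)\sim\mathcal N(0,n)$ and a flat prior on $\Delta$. The posterior is

$$\Pi_\Delta=\mathcal N(\hat\Delta,\hat s^2),\qquad\hat\Delta=\frac{\sum_iw_i\hat\phi_i}{\sum_iw_i},\qquad\hat s=\frac{\sqrt n}{\sum_iw_i}\le\frac{C}{\sqrt n}.\tag{5}$$

> **Algorithm 1 (Sequential debiased posterior).** For $i=1,\dots,n$:
>
> 1. Read $X_i$ and compute $(\hat e_i,\hat m_i)$ from (3).
> 2. Read $(T_i,Y_i)$ and compute $\hat\phi_i$.
> 3. Update the products $L_i^{\iota,s}$ and the weight in (4).
>
> Return the posterior (5).

**Remark 1 (Role of the second integrals).** Without the second integrals in $F_i$ and $G_{i,t}$, each forecast would be a weighted average over its own library, much like a posterior mean. The second integrals tilt it against the accumulated drift, as assessed by the other library. This tilt allows one good library to suffice. The procedure uses neither $H$ nor any knowledge of which library is the good one.

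## 4 Theory

### 4.1 Selection and approximation costs

Fix any separator $H$ and any indices $a^*\in\mathcal A$ and $b^*\in\mathcal B$ that are functions of $H$. Randomized indices are covered, because independent noise can be appended to $H$. Define

$$K_e=\mathbb E\,\mathrm{KL}\{\mathrm{Law}(a^*\mid\mathcal D)\,\|\,\pi_e\},\qquad A_e=\sum_{i=1}^n\mathbb E(\bar e_i-e_i^{a^*})^2,$$

$$K_m=\mathbb E\,\mathrm{KL}\{\mathrm{Law}(b^*\mid\mathcal D)\,\|\,\pi_m\},\qquad A_m=\sum_{i=1}^n\mathbb E|\bar m_i-m_i^{b^*}|^2 .$$

We consider choices for which these are finite. The *selection cost* $K_e$ equals $I(a^*;\mathcal D)+\mathrm{KL}\{\mathrm{Law}(a^*)\|\pi_e\}$. For a constant index it is $-\log\pi_e(\{a^*\})$. The *approximation cost* $A_e$ compares the chosen member with the oracle forecast. Neither cost includes the error of the oracle itself.

Put $D_e=1+K_e+A_e$, $D_m=1+K_m+A_m$, and

$$B_e=D_e+\sqrt{A_eD_m},\qquad B_m=D_m+\sqrt{A_mD_e}.$$

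Considering the smaller of $D_e$ and $D_m$ shows that

$$\min(B_e,B_m)\le2\sqrt{D_eD_m}.\tag{6}$$

### 4.2 Main results

**Theorem 1 (Finite-sample error).** For every $n$, every law of $\theta$, every pair of libraries and every choice of $(H,a^*,b^*)$,

$$\mathbb E|\hat\Delta-\Delta|\le C\Big\{\frac1{\sqrt n}+\frac{\min(B_e,B_m)}n\Big\}.$$

**Theorem 2 (Coverage and BvM).**

(a) Suppose that one of the following holds.

- **C1:** $B_e=o(\sqrt n)$.
- **C2:** $B_m=o(\sqrt n)$, and $\Delta$ is a function of $H$.
- **C3:** $B_m=o(\sqrt n)$ and $D_e=o(n)$.

Then $(\hat\Delta-\Delta)/\hat s\Rightarrow\mathcal N(0,1)$. Hence the central $1-\alpha$ credible interval of $\Pi_\Delta$ has length $O(n^{-1/2})$ and coverage tending to $1-\alpha$.

(b) Suppose that $\min(B_e,B_m)=o(\sqrt n)$ and

$$\frac1n\sum_i\mathbb E\big[\{\hat e_i-e(X_i)\}^2+|\hat m_i-m(X_i)|^2\big]\to0.\tag{7}$$

Let $\phi_i^*=\phi_i(e(X_i),m(X_i))$, and let $\sigma_\theta^2=\operatorname{Var}(\phi_1^*\mid\theta)$ be the efficiency bound of Hahn (1998). Then

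$$d_{\rm TV}\Big\{\Pi_\Delta,\ \mathcal N\Big(\frac1n\sum_i\phi_i^*,\ \frac{\sigma_\theta^2}n\Big)\Big\}\to0\quad\text{in probability}.$$

Moreover, the coverage of the credible interval conditional on $\theta$ tends to $1-\alpha$ in probability.

**Remark 2 (Meaning of the guarantees).** Part (a) does not assume that either forecast is consistent, or even that it converges. Its coverage is averaged over the law of $\theta$. That law may fix $H$ and $\mu$ at arbitrary values. In that case, only the unshared part of the treatment mechanism and the sample are averaged over.

Condition (7) involves no rate. It holds whenever each library contains a mean-square consistent learner with prior mass $e^{-o(n)}$, by Lemma S2 applied with $H=\theta$. Adding such a learner with mass $1/2$ raises the selection cost by at most $\log2$.

**Corollary 1 (Common information).**

(a) For every law of $\theta$ there is a treatment library such that, with any outcome library,

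$$\mathbb E|\hat\Delta-\Delta|\le C(n^{-1/2}+\mathcal C/n).$$

If $\mathcal C=o(\sqrt n)$, then C1 holds.

(b) Let the treatment library consist of the posterior means under countably many priors $\Pi_a$. Suppose that $e\sim\Pi_a$ for some unknown $a$, and that $\mu$ is any fixed outcome mechanism, possibly depending on $a$. Then $B_e=1-\log\pi_e(\{a\})$.

**Corollary 2 (Nonrandom mechanisms).** Let $\theta$ be fixed. Let $\pi_e$ and $\pi_m$ be priors on functions with values in $[\ell,1-\ell]$ and $[0,1]^2$, used as libraries of fixed functions. With $\|\cdot\|$ the $L_2(P_X)$ norm, put

$$\kappa_e(\varepsilon)=-\log\pi_e\{a:\|a-e\|\le\varepsilon\},\qquad\kappa_m(\varepsilon)=-\log\pi_m\{b:\|b-m\|\le\varepsilon\}.$$

(a) Suppose that $\min\{\kappa_e(\varepsilon_n),\kappa_m(\varepsilon_n)\}=o(\sqrt n)$ for some $\varepsilon_n=o(n^{-1/2})$. Then the conclusion of Theorem 2(a) holds. Nothing is required of the other prior.

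(b) Suppose that $\kappa_e(\varepsilon_e)\le n\varepsilon_e^2$ and $\kappa_m(\varepsilon_m)\le n\varepsilon_m^2$, where $\varepsilon_e,\varepsilon_m\ge n^{-1/2}$ tend to zero and $\varepsilon_e\varepsilon_m=o(n^{-1/2})$. Then the conclusion of Theorem 2(b) holds.

Part (b) is the product-rate regime. Part (a) gives root-$n$ frequentist inference under one-sided misspecification, where DRDB is only known to be consistent.

**Theorem 3 (Sharpness).** There are absolute constants $c>0$ and $\Lambda_0$ for which the following hold.

(a) Fix budgets $\bar K_e,\bar K_m\ge1$ and $\bar A_e,\bar A_m\ge0$, with $\bar D_e=\bar K_e+\bar A_e\le n$ and $\bar D_m=\bar K_m+\bar A_m\le n$. There are a covariate law, two finite libraries, and a finite set of nonrandom mechanisms with costs within these budgets, such that every estimator $\tilde\Delta$ satisfies

$$\max_\theta\mathbb E_\theta|\tilde\Delta-\Delta|\ge c\Big[\frac1{\sqrt n}+\frac1n\min\Big\{\bar D_e+\sqrt{\bar A_e\bar D_m},\ \bar D_m+\sqrt{\bar A_m\bar D_e}\Big\}\Big].$$

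(b) For $1\le L\le n$, there is a law of $\theta$ with $\mathcal C\le L$ under which every estimator has $\mathbb E|\tilde\Delta-\Delta|\ge c(n^{-1/2}+L/n)$.

(c) For integers $\Lambda_0\le\Lambda\le n$, there is a law of $\theta$ with $I(e;\mu)\le\Lambda^2$ under which every estimator has $\mathbb E|\tilde\Delta-\Delta|\ge c\sqrt{\Lambda/n}$.

In (b) and (c) the covariate law is part of the construction, and the estimator may know both it and the law of $\theta$. Thus common information of order $\sqrt n$ is always compatible with the root-$n$ rate. Mutual information that diverges arbitrarily slowly can destroy it.

### 4.3 Comparison with alternative debiasing strategies

For fixed nuisance functions, several methods go beyond the product rate or tolerate one wrong model. Benkeser et al. (2017) obtain doubly robust inference through additional regressions. Bradic, Wager and Zhu (2019) exploit sparsity of either nuisance function. Chernozhukov and Shi (2026) use a second-order correction and require a product rate only outside a working space.

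Closest to Theorem 1 are Gu, Yin, Cai and Fan (2026) and Gu (2026), who improve on the product rate for black-box learners by separating approximation error from estimation error. Hu and Simchi-Levi (2026) determine the corresponding minimax risk in the partially linear model. Our split into $A$ and $K$ follows this line of work, and we do not claim it as new.

Those errors, however, are measured from the true nuisance functions, which corresponds to $H=\theta$. When neither function can be learned, they do not vanish. Theorems 1 and 2 hold for every separator at once, with a procedure that does not depend on the choice.

Ritov et al. (2014) prove that posteriors are root-$n$ consistent with prior probability one, provided a uniformly root-$n$ consistent estimator exists. No such estimator exists in our model (Robins and Ritov, 1997). They also discuss informally how independent priors make the problematic parameter values improbable. With exactly independent mechanisms and a known law, a root-$n$ bound follows from the elementary martingale property in Lemma S1. The difficulty addressed here is that the mechanisms may share a growing amount of unknown structure and both priors may be wrong. The idea of measuring the information shared by causal mechanisms also appears in causal discovery (Janzing and Schölkopf, 2010).

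## 5 A high-dimensional example

We now give a single pair of libraries that works for a large class of laws. Let $X\in\mathbb R^p$ satisfy $\|\mathbb EXX^\top\|_{\rm op}\le1$. Partition the coordinates into $R$ known blocks. Let $\Psi:\mathbb R\to[2\ell,1-2\ell]$ be a known 1-Lipschitz link, and suppose that

$$e(x)=\Psi\{x^\top(\beta+P\zeta)\}.\tag{8}$$

Here $\beta$ and $\zeta$ are fixed unknown vectors of norm at most one. The vector $\beta$ has at most $k\ge1$ nonzero entries, while $\zeta$ is otherwise arbitrary. The matrix $P$ is a uniformly random permutation that preserves the blocks. Thus the dense part has arbitrary coefficient values, placed without regard to the outcome mechanism.

**Corollary 3.** Suppose that

$$k\log(3pn)+n^{1/3}R\log(2p)=o(\sqrt n).\tag{9}$$

There are libraries, depending only on $n$, $\Psi$ and the blocks, for which C1 holds in each of the following cases.

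(a) The outcomes are binary and $m_t(x)=\Psi\{x^\top(\beta_t+P'\zeta')\}$. Here $\beta_0,\beta_1,\zeta'$ obey the same restrictions as in (8), and $P'$ is an independent copy of $P$.

(b) The outcome mechanism is fixed and arbitrary. A learner $\tilde m$ is added to the outcome library with mass $1/2$, and it satisfies

$$\frac1n\sum_i\mathbb E|\tilde m_i-m(X_i)|^2=o\big[\{R\log(2p)\}^{-3}\big].$$

The familiar requirement that sparsity be $o(\sqrt n/\log p)$ now applies only to the parts that may be aligned. The full coefficient vectors can be dense with $p\gg n$, and no restricted eigenvalue condition is imposed.

The coordinates may also be wavelet features, with resolution levels as blocks and $p$ any power of $n$. No decay of the coefficients across levels is then required. By contrast, uniform root-$n$ estimation over Hölder classes in dimension $d$ requires the two smoothness indices to sum to at least $d/2$ (Robins et al., 2009).

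## 6 Concluding discussion

Root-$n$ inference on the ATE does not require accurate nuisance estimates. It suffices to have a model for the treatment mechanism that is correct given the structure shared with the outcome mechanism, and to spend $o(\sqrt n)$ nats on identifying that structure. An outcome model can play the same role under C2 or C3. The threshold cannot be raised.

The results have limits. They concern Algorithm 1, and we make no corresponding claim for the original DRDB posterior. Outcomes are bounded and $\ell$ is known. Without (7), coverage is averaged over whatever part of $\theta$ is random. The lower bounds are worst-case statements, so particular laws with large common information may still be easy. Finally, the algorithm needs sequential refitting and integration over the libraries, and we do not claim polynomial running time for the libraries in Section 5.

# Supplement

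## S1 Preliminary results

Fix $(H,a^*,b^*)$. Write $\mathcal F_i^\mu$, $\mathcal F_i^e$ and $\mathcal F_i^\theta$ for $\mathcal F_i$ enlarged by $\mu$, $e$ and $\theta$, respectively. The weights $w_i$ are predictable for all four filtrations. Define

$$\phi_i^e=\phi_i(\bar e_i,\hat m_i),\qquad\phi_i^m=\phi_i(\hat e_i,\bar m_i),\qquad\phi_i^o=\phi_i(\bar e_i,\bar m_i).$$

**Lemma S1 (Martingale structure).** Given $\mathcal F_{i-1}$ and $X_i$, the pair $(e,T_i)$ is independent of $(\mu,Y_i(0),Y_i(1))$. Consequently:

(a) $\mathbb E(T_i\mid\mathcal F_{i-1},X_i)=\bar e_i$ and $\mathbb E(Y_i\mid\mathcal F^e_{i-1},X_i,T_i)=\bar m_{i,T_i}$.

(b) Both $\phi_i^e-\Delta$ and $\phi_i^o-\Delta$ are martingale differences for $(\mathcal F_i^\mu)$, with conditional variances at least $\ell$.

(c) If $\Delta$ is a function of $H$, then $\phi_i^m-\Delta$ is a martingale difference for $(\mathcal F_i)$, with conditional variance at least $\ell$.

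**Lemma S2 (Tracking the oracles).**

$$\sum_i\mathbb E\{(\hat e_i-\bar e_i)^2+(\hat e_i-e_i^{a^*})^2\}\le CD_e,$$

$$\sum_i\mathbb E\{|\hat m_i-\bar m_i|^2+|\hat m_i-m_i^{b^*}|^2\}\le CD_m .$$

**Lemma S3 (Drift).**

$$\mathbb E\Big|\sum_iw_i(\hat\phi_i-\phi_i^e)\Big|\le CB_e,\qquad\mathbb E\Big|\sum_iw_i(\hat\phi_i-\phi_i^m)\Big|\le CB_m .$$

**Lemma S4 (Stabilization).** Let $\xi_i$ be martingale differences for a filtration to which $(Z_i)$ is adapted. Suppose that $|\xi_i|\le C$, that the conditional variances are at least $\ell$, and that

$$\frac1n\sum_i\mathbb E(\hat\phi_i-\Delta-\xi_i)^2\to0 .$$

Then $n^{-1/2}\sum_iw_i\xi_i\Rightarrow\mathcal N(0,1)$.

## S2 Proofs of the main results

**Proof of Theorem 1.** Put $S=\sum_iw_i(\hat\phi_i-\Delta)$. Since $w_i\ge\ell/\sqrt3$, we have $|\hat\Delta-\Delta|\le C|S|/n$.

By Lemma S1(b), $\sum_iw_i(\phi_i^e-\Delta)$ has second moment at most $Cn$. Lemma S3 then gives $\mathbb E|S|\le C(\sqrt n+B_e)$.

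For the other bound, write

$$S=\sum_iw_i(\hat\phi_i-\phi_i^m)+\sum_iw_i(\phi_i^m-\phi_i^o)+\sum_iw_i(\phi_i^o-\Delta).\tag{S.1}$$

By (1),

$$\phi_i^m-\phi_i^o=(\bar e_i-\hat e_i)\,c_{T_i}(\hat e_i,\bar e_i)\,(Y_i-\bar m_{i,T_i}).\tag{S.2}$$

This is a bounded martingale difference for $(\mathcal F_i)$, by Lemma S1(a). The last two sums in (S.1) therefore have second moments at most $Cn$. Lemma S3 gives $\mathbb E|S|\le C(\sqrt n+B_m)$. ∎

**Proof of Theorem 2(a).** Note that $(\hat\Delta-\Delta)/\hat s=S/\sqrt n$. Take

$$\xi_i=\phi_i^e-\Delta\ \text{ under C1},\qquad\xi_i=\phi_i^m-\Delta\ \text{ under C2},\qquad\xi_i=\phi_i^o-\Delta\ \text{ under C3}.$$

By (1), (2) and Lemma S2, $\sum_i\mathbb E(\hat\phi_i-\Delta-\xi_i)^2$ is at most $CD_e$, $CD_m$ and $C(D_e+D_m)$ in the three cases. Each bound is $o(n)$. Lemmas S1 and S4 give $n^{-1/2}\sum_iw_i\xi_i\Rightarrow\mathcal N(0,1)$.

It remains to show that $S-\sum_iw_i\xi_i=o_{\mathbb P}(\sqrt n)$. Under C1 and C2 this is Lemma S3. Under C3 we also use (S.1). Its middle sum has second moment at most $CD_e=o(n)$, by (S.2) and Lemma S2. ∎

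**Proof of Theorem 2(b).**

*Step 1: replacing the forecasts by the truth.* Since $\hat e_i$ is determined by $\mathcal F_{i-1}$ and $X_i$,

$$\mathbb E\{\hat e_i-e(X_i)\}^2=\mathbb E(\hat e_i-\bar e_i)^2+\mathbb E\{\bar e_i-e(X_i)\}^2 .$$

The same identity holds for $m$. By (7), each of the four resulting terms has a sum over $i$ that is $o(n)$.

Put $\phi_i'=\phi_i(e(X_i),\bar m_i)$. In addition to (S.2), identities (1) and (2) give

$$\begin{aligned}
\phi_i^e-\phi_i^o&=(T_i-\bar e_i)\,\lambda(\bar e_i,\bar m_i-\hat m_i),\\
\phi_i^o-\phi_i'&=\{e(X_i)-\bar e_i\}\,c_{T_i}(\bar e_i,e(X_i))\,(Y_i-\bar m_{i,T_i}),\\
\phi_i'-\phi_i^*&=\{T_i-e(X_i)\}\,\lambda(e(X_i),m(X_i)-\bar m_i).
\end{aligned}$$

These are martingale differences for $(\mathcal F_i)$, $(\mathcal F_i^e)$ and $(\mathcal F_i^\theta)$, respectively. Their $w$-weighted sums, and that of (S.2), have second moments $o(n)$. Using whichever bound in Lemma S3 is $o(\sqrt n)$, we obtain

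$$S=\sum_iw_i(\phi_i^*-\Delta)+o_{\mathbb P}(\sqrt n).\tag{S.3}$$

*Step 2: the weights become constant.* We have $\ell\le\sigma_\theta^2\le C$. Put $v^*=\sigma_\theta^{-2}\le1/\ell$. Truncation at $3/\ell$ cannot increase the distance to $v^*$, so

$$(v_{i+1}-v^*)^2\le(v_i-v^*)^2+2\gamma(v_i-v^*)(1-v_id_i)+C\gamma^2 .$$

For $i\ge2$, the variable $d_i^*=(\phi_i^*-\phi_{i-1}^*)^2/2$ has conditional mean $\sigma_\theta^2$ given $\mathcal F_{i-2}^\theta$. Also, $v_{i-1}$ is $\mathcal F_{i-2}$-measurable and $|v_i-v_{i-1}|\le C\gamma$. Therefore

$$\mathbb E\{(v_i-v^*)(1-v_id_i)\}\le-\ell\,\mathbb E(v_{i-1}-v^*)^2+C\gamma+C\,\mathbb E|d_i-d_i^*| .$$

By (7), $\sum_i\mathbb E|d_i-d_i^*|=o(n)$. Summing over $i$ gives

$$\frac1n\sum_i\mathbb E(v_i-v^*)^2\le\frac C{n\gamma}+C\gamma+o(1)\to0 .$$

Hence $n^{-1}\sum_iw_i=\sigma_\theta^{-1}+o_{\mathbb P}(1)$. Moreover, the $(\mathcal F_i^\theta)$-martingale $\sum_i(w_i-\sigma_\theta^{-1})(\phi_i^*-\Delta)$ has second moment $o(n)$.

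*Step 3: conclusion.* Combining Step 2 with (S.3),

$$\hat\Delta=\frac1n\sum_i\phi_i^*+o_{\mathbb P}(n^{-1/2}),\qquad n\hat s^2=\sigma_\theta^2+o_{\mathbb P}(1).$$

These relations give the total variation statement, since both distributions are normal. By Markov's inequality, both remainders also vanish conditionally on $\theta$, in probability. Given $\theta$, the $\phi_i^*$ are bounded and i.i.d. with variance at least $\ell$. The Berry–Esseen theorem therefore applies uniformly in $\theta$, which gives the conditional coverage. ∎

**Proof of Corollary 1.** For (a), choose a separator with $I(H;\theta)\le\mathcal C+1$. Let $\pi_e$ be the law of $H$. Let $e_i^a$ be the posterior mean of $e(X_i)$ under the prior $\mathrm{Law}(e\mid H=a)$, given $(X_j,T_j)_{j<i}$.

Take $a^*=H$. By the independence in the proof of Lemma S1, past outcomes carry no further information about $e$ given $H$, the covariates and the past treatments. So $e_i^{a^*}=\bar e_i$ and $A_e=0$. Also, $K_e=I(H;\mathcal D)\le I(H;\theta)$. Appending an independent $b^*\sim\pi_m$ to $H$ gives $K_m=0$. Thus $B_e\le\mathcal C+2$, and Theorem 1 applies.

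For (b), take $a^*=a$ and let $H$ consist only of an independent $b^*\sim\pi_m$. Then $A_e=0$ and $K_e=-\log\pi_e(\{a\})$. ∎

**Proof of Corollary 2.** Let $H=(a^*,b^*)$ be independent of the data. The oracles are the true functions, and $\Delta$ is constant.

Drawing $a^*$ from $\pi_e$ conditioned on the ball of radius $\varepsilon$ gives $K_e=\kappa_e(\varepsilon)$ and $A_e\le n\varepsilon^2$. Drawing it from $\pi_e$ itself gives $K_e=0$ and $A_e\le n$. The same statements hold for $b^*$, with $2n$ in the last bound.

For (a), use the ball for the better prior and the unconditioned draw for the other. The corresponding $B$ is $o(\sqrt n)$. Every subsequence thus has a further subsequence along which C1 or C2 holds, which proves the claim.

For (b), use both balls. Then $D_e\le3n\varepsilon_e^2$ and $D_m\le3n\varepsilon_m^2$. Inequality (6) gives $\min(B_e,B_m)=o(\sqrt n)$, and Lemma S2 gives (7). ∎

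**Proof of Theorem 3.** All outcomes below are binary, with $m_0\equiv1/2$ and conditionally independent potential outcomes. We use Le Cam's bound. If the target equals $\pm h$ under two equally likely data laws at total variation distance $\tau$, then every estimator has average absolute error at least $h(1-\tau)$.

*A parametric experiment.* Take $e\equiv1/2$ and $m_1\equiv1/2\pm1/(10\sqrt n)$. The two data laws have KL divergence below $1/2$, so the error is at least $cn^{-1/2}$. With the obvious libraries, $K_m=\log2$ and the other costs vanish. Also $\mathcal C=0$.

*A hidden confounder.* Let $6\le L\le n$ and $M=\lfloor\exp(L)/2\rfloor$. Let $X$ be uniform on $\{-1,1\}^M$, and let $r,s\ge0$ satisfy $r^2,s^2\le L/(100n)$. For $j\le M$ and $\omega=\pm1$, set

$$e(x)=\tfrac12+sx_j,\qquad m_1(x)=\tfrac12+\omega r(x_j-2s).$$

Assumption 1 holds, and $\Delta=-2\omega rs$.

Let $P_0$ make $X$, $T$ and $Y$ independent and uniform. One observation has density $1+x_jh_\omega(t,y)$ with respect to $P_0$, where

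$$h_\omega(0,y)=-2s,\qquad h_\omega(1,y)=2s+2(2y-1)\,\omega r(1-4s^2).$$

Thus $\mathbb E_0h_\omega^2\le4s^2+2r^2\le0.06L/n$. Densities with different $j$ have inner product one in $L_2(P_0)$. For each $\omega$, the uniform mixture over $j$ of the $n$-sample laws therefore has $\chi^2$ divergence from $P_0^n$ at most $\exp(0.06L)/M<0.02$.

It follows that the two mixtures are within total variation distance $1/2$. Every estimator has average error at least $rs$.

*Part (b).* Let $(j,\omega)$ be uniform and take $r^2=s^2=L/(100n)$. The index $j$ is a separator with entropy at most $L$, and the error is at least $L/(100n)$. Use this experiment or the parametric one, whichever gives the larger bound. For $L<6$ the parametric experiment suffices.

*Part (a).* In the hidden-confounder experiment, each mechanism has two possible libraries.

- The list of all its candidate functions, with a uniform prior, has $K\le L$ and $A=0$.
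- The single constant forecast $1/2$ has $K=0$, with $A_e=ns^2\le L$ or $A_m\le2nr^2\le L$.

If $L\le\bar D/2$ for a mechanism, then one of its two budgets is at least $L$. One of these libraries is then within budget.

Suppose that $\bar D_m\le\bar D_e$. Taking $L=\bar D_m/2$ and $r^2=s^2=L/(100n)$ gives the lower bound $\bar D_m/(200n)$. Next take $L=\bar D_e/2$, $s^2=L/(100n)$ and $r^2=\bar A_m/(200n)$, with the constant outcome library. This gives the lower bound $(\bar A_m\bar D_e)^{1/2}/(200n)$.

If $L<6$ in either case, the corresponding term is $O(1/n)$ and is covered by the parametric experiment. The best of the three experiments proves the claim. If $\bar D_e<\bar D_m$, exchange the roles of the two mechanisms and of $r$ and $s$.

*Part (c).* Let $X$ be uniform on $\Lambda n$ cells. Put $\rho=c_1\sqrt{\Lambda/n}$ for a small absolute constant $c_1\le1/2$. Let $\omega$ be a uniform sign. Given $\omega$, let $(U_x,V_x)$ be independent pairs of uniform signs with $\mathbb E(U_xV_x\mid\omega)=\omega\rho$. Set

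$$e(x)=\frac12+\frac{U_x}{10},\qquad m_1(x)=\frac12+\frac{V_x}{10}-\frac{\omega\rho}{50}.$$

Since $U$ is independent of $\omega$, bounding KL by $\chi^2$ gives

$$I(e;\mu)\le I(U;V\mid\omega)\le\Lambda n\rho^2\le\Lambda^2 .$$

Given $\omega$ and the covariates, different cells are independent. In a cell with one observation, $(T,Y)$ is uniform on $\{0,1\}^2$ for both values of $\omega$. Consider a cell with $N\ge2$ observations. Revealing $(U_x,V_x)$ and applying the chain rule bounds its KL divergence between $\omega=1$ and $\omega=-1$ by an absolute constant times $N\rho^2$.

The expected number of observations that share a cell is at most $n/\Lambda$. The total divergence is thus at most an absolute constant times $c_1^2$. For small $c_1$, the total variation distance is at most $1/2$. So $\omega\rho/50$ cannot be estimated with mean error below $\rho/100$.

Finally, $\mathbb E|\Delta+\omega\rho/50|\le(\Lambda n)^{-1/2}/10$. This is at most $\rho/200$ when $\Lambda\ge\Lambda_0=20/c_1$. Every estimator of $\Delta$ then has mean error at least $\rho/200$. ∎

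**Proof of Corollary 3.**

*Step 1: a net for the dense part.* Because $P$ is uniform, we may assume that $\zeta$ is sorted within each block. In a sorted block of length $l$, the $j$th entry has absolute value at most $\min(j,l+1-j)^{-1/2}$.

Split each block at its midpoint, and then according to $h=\lfloor\log_2\min(j,l+1-j)\rfloor$. This gives at most $N=2R(1+\log_2p)$ monotone pieces. A piece of level $h$ has length at most $2^h$ and entries bounded by $2^{-h/2}$.

Monotone functions into $[-1,1]$ have $L_2$ metric entropy at most $C/\varepsilon$ at radius $\varepsilon$, under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). After rescaling, each piece therefore has a Euclidean net of radius $\rho/\sqrt N$ and log-size at most $C\sqrt N/\rho$. So the sorted vectors have a $\rho$-net of log-size at most $CN^{3/2}/\rho$. For $n^{-1/2}\le\rho\le1$, the $k$-sparse vectors in the unit ball have a $\rho$-net of log-size at most $k\log(3pn)$.

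*Step 2: the libraries and their costs.* For each pair $(\tilde\beta,\tilde\zeta)$ of net points, include the posterior-mean forecast under the corresponding law (8). Put the uniform prior on these pairs. Then mix uniformly over $k\le n$ and over dyadic $\rho\in[n^{-1/2},1]$. The mixing adds $O(\log n)$ to the selection cost.

Take $H$ constant, and let $a^*$ be the nearest pair of net points. By Pinsker's inequality and the chain rule, $2A_e$ is at most the expected KL divergence between the true and approximating mixture laws of $(T_1,\dots,T_n)$ given the covariates. Couple the two mixtures through the same $P$. Joint convexity of KL and the bounds on $\Psi$ give

$$A_e\le Cn\,\mathbb E\big[X^\top\{\beta-\tilde\beta+P(\zeta-\tilde\zeta)\}\big]^2\le Cn\rho^2,$$

$$K_e\le C\{k\log(3pn)+N^{3/2}/\rho\}.$$

Build the outcome library in the same way, with nets for $\beta_0,\beta_1$ and $\zeta'$. In case (a), apply the same argument to $(Y_1,\dots,Y_n)$ given all covariates and treatments. Each arm has conditional probability at least $\ell$, so the same bounds hold for $A_m$ and $K_m$.

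*Step 3: choice of $\rho$.* In case (a), take $\rho\asymp N^{1/2}n^{-1/3}$. Then both $D_e$ and $D_m$ are at most $C\{k\log(3pn)+n^{1/3}N\}=o(\sqrt n)$. Hence $B_e=o(\sqrt n)$.

In case (b), let $\varepsilon^2$ be the average squared error of $\tilde m$, so that $D_m\le2+n\varepsilon^2$. Condition (9) gives $N^3=o(\sqrt n)$, and by assumption $N^3\varepsilon^2\to0$. Take $\rho\asymp t_nN^{3/2}/\sqrt n$. Then

$$B_e\le C\big\{k\log(3pn)+\sqrt n/t_n+t_n^2N^3+t_nN^{3/2}(1+\sqrt n\,\varepsilon)\big\}.$$

This is $o(\sqrt n)$ if $t_n\to\infty$ slowly enough. ∎

## S3 Proofs of the preliminary lemmas

**Proof of Lemma S1.** Given $H$ and $X_1,\dots,X_i$, the two collections

$$(e,T_1,\dots,T_i)\qquad\text{and}\qquad\big(\mu,\{Y_j(0),Y_j(1)\}_{j\le i}\big)$$

are independent. Fix $t_1,\dots,t_{i-1}$. On the event that $T_j=t_j$ for all $j<i$, the past outcomes are $\{Y_j(t_j)\}_{j<i}$. We are therefore conditioning on an event of the first collection and on a function of the second. This preserves independence, which proves the first claim and part (a).

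Let $u$ be determined by $\mathcal F_{i-1}$ and $X_i$. Averaging over $T_i$ gives

$$\mathbb E\{\phi_i(\bar e_i,u)\mid\mathcal F_{i-1}^\mu,X_i,Y_i(0),Y_i(1)\}=Y_i(1)-Y_i(0).$$

The right side has conditional mean $\Delta$ given $\mathcal F_{i-1}^\mu$. This proves the martingale claim in (b). By (a),

$$\mathbb E(\phi_i^m\mid\mathcal F_{i-1})=\mathbb E(\bar m_{i,1}-\bar m_{i,0}\mid\mathcal F_{i-1})=\mathbb E(\Delta\mid\mathcal F_{i-1}).$$

This equals $\Delta$ under the hypothesis of (c).

For the variances, condition further on $\theta$, $X_i$ and $T_i$. Each score is then an affine function of $Y_i$ whose slope has absolute value at least one. Assumption 1 and the law of total variance give the lower bound $\ell$. ∎

**Proof of Lemma S2.** Define

$$W_i=\sum_{s\in\{0,+,-\}}\Big(\int L_i^{a,s}\,d\pi_e+\int L_i^{b,s}\,d\pi_m\Big),\qquad W_0=6 .$$

By (1) and (2),

$$W_i-W_{i-1}=\eta(T_i-\hat e_i)F_i(\hat e_i,\hat m_i)+\eta(Y_i-\hat m_{i,T_i})\,G_{i,T_i}(\hat e_i,\hat m_{i,T_i}).$$

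The second term is never positive. Indeed, $G_{i,t}(\hat e_i,\hat m_{i,t})$ can be positive only if $\hat m_{i,t}=1$, and negative only if $\hat m_{i,t}=0$.

By (3) and continuity, $F_i(\hat e_i,\hat m_i)$ can be positive only if $\hat e_i=1-\ell$, and negative only if $\hat e_i=\ell$. Since $\bar e_i\in[\ell,1-\ell]$, the first term has nonpositive conditional mean. Hence $\mathbb EW_n\le6$.

We next use a change of measure, as in information-theoretic generalization bounds (Xu and Raginsky, 2017). For bounded $f$ and probability measures $\nu$ and $\pi$, the Donsker–Varadhan inequality states that

$$\int f\,d\nu\le\mathrm{KL}(\nu\|\pi)+\log\int\exp(f)\,d\pi .$$

Apply it given $\mathcal D$, with $\nu=\mathrm{Law}(a^*\mid\mathcal D)$ and $f(a)=\max_s\log L_n^{a,s}$. Here $\int\exp(f)\,d\pi_e\le W_n$. Jensen's inequality and the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give

$$\mathbb E\max_s\Big\{\eta\sum_ig_i^{a^*,s}-\eta^2\sum_i(g_i^{a^*,s})^2\Big\}\le K_e+\log6 .\tag{S.4}$$

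The same inequality holds with $(b^*,K_m)$ in place of $(a^*,K_e)$.

Write $q_i=e_i^{a^*}$. It is determined by $\mathcal F_{i-1}$ and $X_i$, because $a^*$ is a function of $H$. By Lemma S1(a),

$$\mathbb Eg_i^{a^*,0}=\mathbb E\{(\bar e_i-\hat e_i)(q_i-\hat e_i)\}=\tfrac12\mathbb E\{(\bar e_i-\hat e_i)^2+(q_i-\hat e_i)^2-(\bar e_i-q_i)^2\}.$$

Also $(g_i^{a^*,0})^2\le(q_i-\hat e_i)^2$. Taking $s=0$ in (S.4) yields

$$\frac\eta2\sum_i\mathbb E(\bar e_i-\hat e_i)^2+\Big(\frac\eta2-\eta^2\Big)\sum_i\mathbb E(q_i-\hat e_i)^2\le K_e+\log6+\frac\eta2A_e .$$

Since $\eta\le1/4$, this proves the first bound.

For the second, condition on $T_i$ as well and repeat the calculation. It gives

$$\sum_i\mathbb E\{(\bar m_{i,T_i}-\hat m_{i,T_i})^2+(m^{b^*}_{i,T_i}-\hat m_{i,T_i})^2\}\le CD_m .$$

Each value of $T_i$ has probability at least $\ell$ given $\mathcal F_{i-1}$ and $X_i$. The bound for both coordinates follows. ∎

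**Proof of Lemma S3.** The gains labeled $+$ and $-$ have opposite signs and equal squares. By (1), these squares are at most $C(q_i-\hat e_i)^2$. So (S.4) and Lemma S2 give

$$\mathbb E\Big|\sum_iw_i\{\hat\phi_i-\phi_i(q_i,\hat m_i)\}\Big|\le\frac{K_e+\log6}{\eta}+C\sum_i\mathbb E(q_i-\hat e_i)^2\le CD_e .$$

Using (1) again,

$$\phi_i(q_i,\hat m_i)-\phi_i^e=(\bar e_i-q_i)\,c_{T_i}(q_i,\bar e_i)\,\{(Y_i-\bar m_{i,T_i})+(\bar m_{i,T_i}-\hat m_{i,T_i})\}.$$

The first part is a martingale difference for $(\mathcal F_i)$, and its weighted sum has second moment at most $CA_e$. By the Cauchy–Schwarz inequality and Lemma S2, the weighted sum of the second part has mean absolute value at most $C\sqrt{A_eD_m}$. Since $D_m\ge1$, the first claim follows.

For the outcome library, (2) gives $(g_i^{b^*,\pm})^2\le C|m_i^{b^*}-\hat m_i|^2$. The same argument shows that

$$\mathbb E\Big|\sum_iw_i\{\hat\phi_i-\phi_i(\hat e_i,m_i^{b^*})\}\Big|\le CD_m .$$

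By (2),

$$\phi_i(\hat e_i,m_i^{b^*})-\phi_i^m=\{(T_i-\bar e_i)+(\bar e_i-\hat e_i)\}\,\lambda(\hat e_i,\bar m_i-m_i^{b^*}).$$

The first part is again a martingale difference and contributes at most $C\sqrt{A_m}$. The second contributes at most $C\sqrt{A_mD_e}$. ∎

**Proof of Lemma S4.** Put $\xi_0=0$ and $d_i^\circ=(\xi_i-\xi_{i-1})^2/2$. The term $\Delta$ cancels in successive differences, so the hypothesis and boundedness give $\sum_i\mathbb E|d_i-d_i^\circ|=o(n)$. The conditional mean of $d_i^\circ$ given the past is at least $\ell/2$.

Let $\tau_i=v_i+\gamma(1-v_id_i)-v_{i+1}\ge0$ be the amount removed by the truncation in (4). Let $V(v)=\tfrac12(v-2/\ell)_+^2$. If $\tau_i>0$, then $v_{i+1}=3/\ell$ and $V'(v_{i+1})=1/\ell$. Since $V$ is convex and $V'$ is 1-Lipschitz,

$$V(v_{i+1})+\tau_i/\ell\le V(v_{i+1}+\tau_i)\le V(v_i)+\gamma V'(v_i)(1-v_id_i)+C\gamma^2 .$$

The derivative $V'(v_i)$ is nonnegative and vanishes unless $v_i>2/\ell$. Hence $\mathbb E\{V'(v_i)(1-v_id_i^\circ)\}\le0$. Summing, and using $V(v_1)=0$, we get

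$$\sum_i\mathbb E\tau_i\le C\gamma\sum_i\mathbb E|d_i-d_i^\circ|+Cn\gamma^2=o(n\gamma).$$

Telescoping (4) now shows that

$$\frac1n\sum_i(1-v_id_i)=\frac{v_{n+1}-v_1+\sum_i\tau_i}{n\gamma}\to0\quad\text{in }L_1 .$$

Thus $n^{-1}\sum_iv_id_i^\circ\to1$ in probability. On the other hand,

$$\sum_iv_id_i^\circ=\sum_i\frac{v_i+v_{i+1}}2\,\xi_i^2-\sum_iv_i\xi_{i-1}\xi_i+O(1).$$

The second sum is a martingale with bounded increments, so it is $O_{\mathbb P}(\sqrt n)$. Since $|v_{i+1}-v_i|\le C\gamma$, we conclude that $n^{-1}\sum_iw_i^2\xi_i^2\to1$ in probability.

By McLeish (1974, Theorem 2.3), the row sums of a martingale difference array converge to $\mathcal N(0,1)$ if its entries are bounded by constants tending to zero and its sums of squares tend to one in probability. Applying this to $w_i\xi_i/\sqrt n$ completes the proof. ∎
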